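\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{|}{|}
\DeclarePairedDelimiter\bra{\langle}{|}
\DeclarePairedDelimiter\ket{|}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\PREP}{\mathtt{PREP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Hamiltonian Block Encoding via Reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

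\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the theorem of Kale and Kallaugher
that an unknown Hamiltonian $H$ can be block-encoded to error $\varepsilon$
from forward, uncontrolled time evolution, with polylogarithmic normalization
and evolution time. Our circuit is a single loop. Each query is sent either to
the system or to half of a maximally entangled state, and is followed by the
reflection about that state. The analysis rests on Taylor's theorem and a
binomial identity.

The proof also lowers the normalization from $O(\log^2(1/\varepsilon))$ to
$O(\log(1/\varepsilon))$, and uses fewer queries and ancillas. With the
reflections deleted, the circuit still samples from the Pauli spectrum of $H$,
and its query cost becomes polylogarithmic in $1/\varepsilon$.
\end{abstract}

\section{Introduction}
An isolated system of $n$ qubits is governed by a Hermitian matrix $H$, its
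Hamiltonian. An experimenter who does not know $H$ can let the system run for
a time $t\ge0$, which applies $e^{-iHt}$, and can perform known gates between
such queries. She cannot run time backwards, and she cannot condition a query
on a control qubit. The main cost of her experiment is its \emph{total
evolution time}, the sum of the durations of the queries.

Kale and Kallaugher~\cite{KK26} showed that this weak access is enough to
\emph{block-encode} $H$ cheaply, that is, to build a unitary whose top left
block is close to $H/\Lambda$ for a small, known $\Lambda$. This is their main
theorem, and all of their property testers are built on it. Our purpose is to
give it a simpler proof.

\subsection{Pauli Sampling}
Expand $H=\sum_P\alpha_PP$ over the Pauli strings, and let
$\norm{H}_2^2=\sum_P\alpha_P^2$. \emph{Pauli sampling} is the task of drawing
$P$ with probability $\alpha_P^2/\norm{H}_2^2$. A block encoding solves it: one
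applies the encoding to half of a maximally entangled state, postselects on the
ancillas, and measures in the Bell basis. An attempt succeeds with probability
about $\norm{H}_2^2/\Lambda^2$, which is why $\Lambda$ must be small. The
obvious approximation $H\approx i(e^{-iH\eps}-I)/\eps$ has $\Lambda=2/\eps$,
and so is inadequate even if controlled queries are allowed.

\subsection{Our Results}
We prove the block-encoding theorem~\cite[Theorem 21]{KK26} in the same model
and under the same standing assumptions, $\norm{H}_\infty\le1$ and $\Tr H=0$.

\begin{theorem}[Informal version of Theorem~\ref{thm:block}]
An unknown $H$ can be block-encoded with relative error $\eps$ and
normalization $O(\log(1/\eps))$, by a circuit that makes
$O(\eps^{-1}\log^3(1/\eps))$ queries of total duration $O(\log(1/\eps))$.
\end{theorem}

The construction in~\cite{KK26} has the same evolution time, normalization
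$O(\log^2(1/\eps))$, and $O(\eps^{-1}\log^5(1/\eps))$ queries. It uses
$O(n+\log(1/\eps))$ ancillas, where ours uses $2n+O(\log\log(1/\eps))$.

Their sampling theorem~\cite[Theorem 22]{KK26} follows from a still simpler
circuit.

\begin{theorem}[Informal version of Theorem~\ref{thm:sample}]
One Pauli sample from $H$, accurate to $\eps$ in total variation, costs
$O(\log^3(1/\eps)/\norm{H}_2^2)$ queries and evolution time.
\end{theorem}

The corresponding bounds in~\cite{KK26} are
$O(\eps^{-1}\log^9(1/\eps)/\norm{H}_2^2)$ queries and
$O(\log^5(1/\eps)/\norm{H}_2^2)$ time.

We do not revisit the applications or the lower bounds of~\cite{KK26}. We note
only that its $(\eps_1,\eps_2)$-tolerant testers for locality, sparsity, degree,
juntas and Pauli dimensionality call the sampler as a black box. Substituting
ours saves a factor of $1/(\eps_2(\eps_2-\eps_1))$ in their query bounds.

\subsection{Organization}
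Section~\ref{sec:overview} explains the argument and its relation to earlier
work. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:proof} contains
the complete proofs.

\section{Technical Overview}
\label{sec:overview}

\subsection{Block Encoding via Reflections}
We keep the plan of~\cite{KK26}, which develops that of~\cite{Zha25}. Since $H$
is $i$ times the derivative of $e^{-iHt}$ at zero, it is close to a sum
$i\sum_jw_je^{-iHt_j}$, and this sum is to be implemented as a linear
combination of unitaries~\cite{CW12}. Two things are needed: small weights
$w_j$ for nonnegative times $t_j$, and a way to apply $e^{-iHt_j}$ with $j$ in
superposition.

\paragraph{The weights.}
In~\cite{KK26}, as in~\cite{CY26}, the weights come from Lagrange interpolation
at Chebyshev nodes. Their total size is computed from their sign pattern and
the endpoint derivative of a Chebyshev polynomial. We take $t_j$ proportional
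to $j^2$ instead. The substitution $t=s^2$ turns a one-sided first derivative
in $t$ into a two-sided second derivative in $s$, so the classical central
difference formula applies (see~\cite{For88}, and~\cite{GAW19} for central
differences in quantum algorithms). Its weights are explicit, and bounding them
comes down to $\binom{2k}{k+j}\le\binom{2k}{k}$.

\paragraph{The control.}
Most of the machinery in~\cite{KK26} serves this step. Building on the Pauli
twirling of~\cite{DNSM19,OKTM23,Zha25}, it block-encodes a short slice of
controlled evolution by a coherent average over all $4^n$ Paulis. The average
is not unitary, so the slices are chained with the compression gadget
of~\cite{FLT23}. This is done separately for each $t_j$, and the results are
combined by a theorem on products of approximate block
encodings~\cite[Corollary 55]{GSLW19}.

We use none of these three tools. We run the evolution for time $T=\max_jt_j$
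in all. On branch $j$, controlled swaps give the first $t_j$ units of time to
the system and the rest to a spare register. The spare register holds half of a
maximally entangled state $\ket\Phi$, and we only have to keep that state from
moving. Because $H$ is traceless, $\ket\Phi$ moves to first order in a direction
orthogonal to itself. The reflection about $\ket\Phi$ negates this displacement,
and the next short query cancels it. Every step is unitary, so the errors simply
add.

The branches share their queries, so we pay $\max_jt_j$ rather than
$\sum_jt_j$. We can therefore spread the times over a longer interval, which
accounts for the smaller normalization.

Both devices have a history. Controlling a unitary by swapping in a known
eigenstate goes back to Kitaev~\cite{Kit95}. The closest scheme we know is that
of Nakayama, Soeda and Murao~\cite{NSM15}, who swap in a maximally mixed
register and randomize it between short queries. Freezing a state by
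reflections is a spin echo~\cite{Hah50,VL98}, and is the lowest-order sequence
of Dhar, Grover and Roy~\cite{DGR06}. A related freezing by postselection is
used for locality testing in~\cite{KL25}. Our observation is that the echo makes
$\ket\Phi$ an adequate substitute for Kitaev's eigenstate, with a known phase
and with an error proportional to $\norm{H}_2$, as the theorem requires.

\subsection{Pauli Sampling without Reflections}
If the spare register is left to drift, then increasing $t_j$ moves time from
it to the system. The derivative we compute is therefore that generated by
$H\otimes I-I\otimes H$. (This difference also appears, with controlled swaps,
in the ground-state preparation algorithm of~\cite{PFG26}.) The unwanted term
acts as the identity on the system, so we remove it by discarding the outcome
$P=I$. Short queries are then unnecessary, and one query for each $t_j$ is
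enough.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $H$ is an $n$-qubit Hermitian matrix with $\norm{H}_\infty\le1$ and
$\Tr H=0$. A \emph{query} of duration $t\ge0$ applies $e^{-iHt}$ to a fixed
$n$-qubit register $\Sc$. The duration is classical, and gates that do not
depend on $H$ are free.

\subsection{Distance measures}
We write $\norm{A}_\infty$ for the operator norm and
$\norm{A}_2=(2^{-n}\Tr A^\dagger A)^{1/2}$ for the normalized Frobenius norm, so
that $\norm{A}_2\le\norm{A}_\infty$. Expanding in an eigenbasis gives the
following.

\begin{fact}\label{fact:spectral}
If $A$ is Hermitian and $\abs{g(x)}\le c\abs{x}$ on its spectrum, then
$\norm{g(A)\psi}\le c\norm{A\psi}$ for every vector $\psi$, and
$\norm{g(A)}_p\le c\norm{A}_p$ for $p\in\{2,\infty\}$.
\end{fact}

\subsection{Choi states}
Let $\ket\Phi=2^{-n/2}\sum_{x\in\{0,1\}^n}\ket x\ket x$, and for any $n$-qubit
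operator $A$ let $\ket A=(I\otimes A)\ket\Phi$. This vector has length
$\norm{A}_2$, and its inner product with $\ket\Phi$ is $2^{-n}\Tr A$. In
particular $\ket H\perp\ket\Phi$. The vectors $\ket P$, for
$P\in\{I,X,Y,Z\}^{\otimes n}$, form the orthonormal \emph{Bell basis}, in which
$\ket H=\sum_P\alpha_P\ket P$.

\subsection{Block encodings}
\begin{definition}[\cite{GSLW19}]
The \emph{zero block} of a unitary $B$ on $a+n$ qubits is
$(\bra{0^a}\otimes I)B(\ket{0^a}\otimes I)$. If it equals $\wt H/\Lambda$ with
$\norm{\wt H-H}_\infty\le\gamma$, we call $B$ a
\emph{$(\Lambda,a,\gamma)$-block encoding} of $H$.
\end{definition}

Given real weights $w_0,\dots,w_k$ with $\Lambda=\sum_j\abs{w_j}>0$, let $\Cc$
be a register of $\ceil{\log_2(k+1)}$ qubits, and choose unitaries on it with
\[
  \PREP_R\ket0=\sum_j\sqrt{\abs{w_j}/\Lambda}\,\ket j,\qquad
  \PREP_L\ket0=-i\sum_j\sgn(w_j)\sqrt{\abs{w_j}/\Lambda}\,\ket j.
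\]
Multiplying out gives, for any operators $W_j$,
\begin{equation}\label{eq:lcu}
  \bra0\PREP_L^\dagger\Big(\sum_j\ket j\bra j\otimes W_j\Big)\PREP_R\ket0
  =\frac i\Lambda\sum_{j=0}^kw_jW_j.
\end{equation}

\subsection{Taylor's theorem and finite differences}
\begin{fact}[Taylor's theorem]\label{fact:taylor}
For real $y$,
$\abs[\big]{e^{iy}-\sum_{m=0}^k(iy)^m/m!}\le\abs{y}^{k+1}/(k+1)!$.
\end{fact}

\begin{fact}\label{fact:difference}
If $q$ is a polynomial of degree less than $2k$, then
$\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}q(j)=0$.
\end{fact}

\begin{proof}
Up to sign the sum is $(\Delta^{2k}q)(-k)$, where
$(\Delta q)(s)=q(s+1)-q(s)$. The operator $\Delta$ lowers degrees and
annihilates constants.
\end{proof}

\section{Block Encoding and Spectrum Sampling}
\label{sec:proof}

This section proves the following two theorems.

\begin{theorem}\label{thm:block}
Let $\gamma\in(0,1)$ and $k=\ceil{\log_2(4/\gamma)}$. There is a circuit with
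$a=2n+\ceil{\log_2(k+1)}$ ancillas whose zero block is $\wt H/\Lambda$, where
$\Lambda\le80k$ depends only on $k$, and
\[
  \norm{\wt H-H}_\infty\le\gamma\norm{H}_\infty,\qquad
  \norm{\wt H-H}_2\le\gamma\norm{H}_2.
\]
In particular, it is a $(\Lambda,a,\gamma)$-block encoding of $H$. It makes
$O(k^3/\gamma)$ queries, of total duration $k/12$.
\end{theorem}

\begin{theorem}\label{thm:sample}
Let $H\ne0$ and $\gamma,\delta\in(0,1/2)$. There is an algorithm whose output is
within total variation distance $\gamma$ of the distribution
$P\mapsto\alpha_P^2/\norm{H}_2^2$. With probability at least $1-\delta$, its
number of queries and its total evolution time are both
$O\big(\log^3(2/\gamma)\log(1/\delta)/\norm{H}_2^2\big)$.
\end{theorem}

We need two lemmas. The first supplies the weights.

\begin{lemma}\label{lem:weights}
Let $k\ge1$ and $t_j=j^2/(12k)$. There are real $w_0,\dots,w_k$ with
$\Lambda=\sum_j\abs{w_j}\le80k$ such that $f(x)=i\sum_{j=0}^kw_je^{-ixt_j}$
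satisfies
\[
  \abs{f(x)-x}\le2^{1-k}\abs x\qquad\text{for all }x\in[-2,2].
\]
\end{lemma}

\begin{proof}
For $1\le j\le k$ let $b_j=2(-1)^{j+1}\binom{2k}{k+j}/\binom{2k}{k}$, so
$\abs{b_j}\le2$. Apply Fact~\ref{fact:difference} to $q(s)=s^{2m}$ and pair the
terms $\pm j$. This gives
\begin{equation}\label{eq:moments}
  \sum_{j=1}^kb_j=1,\qquad\sum_{j=1}^kb_jt_j^m=0\quad(1\le m<k).
\end{equation}
Put $w_j=b_j/t_j$ for $j\ge1$ and $w_0=-\sum_{j\ge1}w_j$. Then
$\Lambda\le48k\sum_{j\ge1}j^{-2}\le80k$. By Fact~\ref{fact:taylor},
\[
  f(x)=\sum_{j=1}^kb_j\,\frac{i(e^{-ixt_j}-1)}{t_j}
  =x\sum_{j=1}^kb_j\bigg(\sum_{m=0}^{k-1}\frac{(-ixt_j)^m}{(m+1)!}+\rho_j\bigg),
  \qquad\abs{\rho_j}\le\frac{\abs{xt_j}^k}{(k+1)!}.
\]
By~\eqref{eq:moments} this equals $x+x\sum_jb_j\rho_j$. Since
$\abs{xt_j}\le k/6$ and $k!\ge(k/e)^k$,
\[
  \sum_{j=1}^k\abs{b_j\rho_j}\le\frac{2k\,(k/6)^k}{(k+1)!}
  \le2(e/6)^k\le2^{1-k}.\qedhere
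\]
\end{proof}

The second says that reflections hold $\ket\Phi$ in place.

\begin{lemma}\label{lem:echo}
Let $R=2\ket\Phi\bra\Phi-I$ and $U=I\otimes e^{-iH\tau}$. For every even
$m\ge0$,
\[
  \norm[\big]{(RU)^m\ket\Phi-\ket\Phi}\le\tfrac12m\tau^2\norm{H}_2.
\]
\end{lemma}

\begin{proof}
By Facts~\ref{fact:spectral} and~\ref{fact:taylor}, and since
$\norm{H}_\infty\le1$, the vectors $U\ket\Phi$ and $U^{-1}\ket\Phi$ are within
$\tau^2\norm{H}_2/2$ of $\ket\Phi-i\tau\ket H$ and $\ket\Phi+i\tau\ket H$
respectively. As $\ket H\perp\ket\Phi$, the reflection $R$ exchanges these last
two vectors. Hence
\[
  \norm[\big]{RU\ket\Phi-U^{-1}\ket\Phi}\le\tau^2\norm{H}_2.
\]
Applying the unitary $RU$ to this difference gives the case $m=2$. The general
case follows by the triangle inequality.
\end{proof}

Both circuits use the index register $\Cc$, the system $\Sc$, and two more
$n$-qubit registers $\Ac,\Bc$. Let $V$ swap $\Sc$ with $\Bc$ when the index $j$
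in $\Cc$ fails some given condition. Applying $V$, then a query, then $V$ again
evolves $\Sc$ on the branches $j$ that meet the condition, and evolves $\Bc$ on
the others. We call this a \emph{routed query}. It uses one ordinary,
uncontrolled query.

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Take $t_j,w_j,\Lambda,f$ from Lemma~\ref{lem:weights}, and set
$M=2\ceil{k/\gamma}$ and $\tau=1/(12kM)$, so that $t_j=Mj^2\tau$. The circuit is
as follows.
\begin{enumerate}
  \item Apply $\PREP_R$ to $\Cc$, and prepare $\ket\Phi$ in $\Ac\Bc$.
  \item For $r=1,\dots,Mk^2$: make a query of duration $\tau$, routed to $\Sc$
    if $r\le Mj^2$ and to $\Bc$ otherwise, and then apply $R$ to $\Ac\Bc$.
  \item Apply $\PREP_L^\dagger$ to $\Cc$, and undo the preparation of
    $\ket\Phi$.
\end{enumerate}
It makes $Mk^2=O(k^3/\gamma)$ queries, of total duration $t_k=k/12$.

On branch $j$, the first $Mj^2$ rounds apply $e^{-iHt_j}$ to $\Sc$ and fix
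$\ket\Phi$. Each later round applies $RU$ to $\Ac\Bc$. So by~\eqref{eq:lcu} the
zero block is $\wt H/\Lambda$, where
\[
  \wt H=i\sum_{j=0}^kw_jz_je^{-iHt_j},\qquad
  z_j=\bra\Phi(RU)^{M(k^2-j^2)}\ket\Phi.
\]
Since $M$ is even, Lemma~\ref{lem:echo} gives
$\abs{z_j-1}\le\frac12Mk^2\tau^2\norm{H}_2=\norm{H}_2/(288M)$. Therefore
\[
  \norm{\wt H-f(H)}_\infty\le\frac{80k}{288M}\norm{H}_2\le\frac\gamma2\norm{H}_2.
\]
Also $2^{1-k}\le\gamma/2$. By Lemma~\ref{lem:weights} and
Fact~\ref{fact:spectral}, for $p\in\{2,\infty\}$,
\[
  \norm{\wt H-H}_p\le\norm{\wt H-f(H)}_\infty+\norm{f(H)-H}_p
  \le\frac\gamma2\norm{H}_2+\frac\gamma2\norm{H}_p\le\gamma\norm{H}_p.\qedhere
\]
\end{proof}

For sampling we delete the reflections and merge consecutive queries that are
routed in the same way. Lemma~\ref{lem:echo} is not needed.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Keep $k,t_j,w_j,\Lambda,f$ as above, let $T=t_k$, and add an $n$-qubit register
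$\Sc'$. Repeat the following attempt until it produces an output.
\begin{enumerate}
  \item Apply $\PREP_R$ to $\ket0$ in $\Cc$, and prepare $\ket\Phi$ in both
    $\Sc'\Sc$ and $\Ac\Bc$.
  \item For $r=1,\dots,k$: make a query of duration $t_r-t_{r-1}$, routed to
    $\Sc$ if $r\le j$ and to $\Bc$ otherwise.
  \item Apply $\PREP_L^\dagger$ to $\Cc$ and measure it. Measure $\Sc'\Sc$ in the
    Bell basis. If the outcomes are $0$ and $P\ne I$, output $P$.
\end{enumerate}
Let $D=H_\Sc-H_\Bc$, where a subscript names the register acted on, and let
$\psi=\ket\Phi\ket{e^{-iHT}}$. After step 2, branch $j$ holds
$\ket{e^{-iHt_j}}\ket{e^{-iH(T-t_j)}}=e^{-iDt_j}\psi$. Let $\Pi$ be the
projector $I-\ket\Phi\bra\Phi$ on $\Sc'\Sc$. By~\eqref{eq:lcu}, the part of the
final state that produces an output is $v/\Lambda$, where $v=\Pi f(D)\psi$.

We compare $v$ with $u=\Pi D\psi$. In
\[
  D\psi=\ket H\ket{e^{-iHT}}-\ket\Phi\ket{He^{-iHT}},
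\]
each term has length $\norm{H}_2$, and $\Pi$ fixes the first term and annihilates
the second. So $u=\ket H\ket{e^{-iHT}}$, and a Bell measurement of $\Sc'\Sc$ in
the state $u/\norm u$ has exactly the desired distribution. Since
$\norm{D}_\infty\le2$, Lemma~\ref{lem:weights} and Fact~\ref{fact:spectral} give
\[
  \norm{v-u}\le\norm{(f(D)-D)\psi}\le\frac\gamma2\norm{D\psi}
  \le\gamma\norm{H}_2=\gamma\norm u.
\]
The trace distance between the pure states $u/\norm u$ and $v/\norm v$ equals
the distance from $u/\norm u$ to the span of $v$. It is therefore at most
$\gamma$, and it bounds the total variation error of the output.

Finally, an attempt succeeds with probability
$\norm v^2/\Lambda^2\ge\norm{H}_2^2/(4\Lambda^2)$. So
$\ceil{4\Lambda^2\ln(1/\delta)/\norm{H}_2^2}$ attempts suffice with probability at
least $1-\delta$. Each makes $k$ queries of total duration $k/12$, and
$\Lambda\le80k=O(\log(2/\gamma))$.
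\end{proof}

\end{document}
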